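# Stealth Attacks without Reachability Assumptions: A Sharp Curvature Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A stealth attack alters an AI system so that it responds to a secret trigger while keeping its outputs on an unknown validation set of size $M$. Tyukin, Higham, Bastounis, Woldegeorgis and Gorban showed that one neuron suffices with high probability, provided that a whole sphere in the latent space can be reached accurately. We remove this hypothesis. For any feature map and any set of available triggers, one neuron achieves every success probability below $1-M/(2G)$, where $G$ is an explicit integral: the total hyperbolic curvature of the convex hull of the triggers' latent vectors. This bound is the exact optimum for every polytope inscribed in the latent ball. Under the original hypotheses, our attack improves the known bound, tolerates every relative error below one, and approaches the minimax success probability. For nearly linear feature maps, a variant finds the trigger in one gradient step. A converse for general trigger sets shows that, under a mild boundedness condition, an attacker can defeat exponentially large validation sets exactly when $G$ is exponentially large.

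*Keywords*: Stealth attacks, backdoor attacks, hyperbolic geometry, concentration of measure, AI robustness

## 1 Introduction

Trained models are often passed between parties, and a recipient may check a model by comparing its outputs with recorded ones on a secret validation set. A *stealth attack* [1, 2] is a modification of the model that passes this check and still changes the response to a trigger input.

The main result of Tyukin et al. [2, Theorem 1] concerns attacks by a single neuron. Scale the latent space $\mathbb R^n$ so that the validation data lie in the unit ball, and let $c_n(t)$ be the fraction of the unit sphere on which the first coordinate exceeds $t$. Suppose that the Attacker can reach every point of the sphere of radius $\delta$ to within $\alpha\delta$. For a margin parameter $\gamma\in(0,1)$, their attack succeeds with probability at least
$$
1-M\,c_n\Big(\cos\big(\arccos(\gamma(1-\alpha)\delta)+\arcsin\alpha\big)\Big), \tag{1}
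$$
provided that $(1+\alpha)\delta\le1$ and $\gamma(1-\alpha)\delta>\alpha$. The last condition forces $\alpha<1/2$. The reachability hypothesis fails for all nonnegative features. It can be restored by recentring and projecting, but this discards everything the Attacker can reach outside one sphere.

Here we ask what an *arbitrary* set of triggers allows the Attacker to do, and how many validation points are needed in response. Section 2 fixes the setting, and Section 3 contains the algorithms and results.

Algorithm 1 and Theorem 1 require no reachability. The algorithm draws the weights first, from a distribution adapted to the trigger set, and chooses the trigger afterwards. It fails with probability at most $M/(2G)$. The dimension does not appear, and the constant $2$ is optimal.

Theorem 2 applies Algorithm 1 under the hypotheses of [2]. It removes the term $\arcsin\alpha$ from (1) and allows all $\alpha<1$. It also identifies the minimax success probability.

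Algorithm 2 and Theorem 3 concern triggers near a target input. One gradient step replaces the inversion of the feature map. When the feature map is linear near the target, the number of validation points defeated is optimal up to a factor independent of dimension.

Theorem 4 is a converse for trigger sets of any shape.

Section 4 gives examples and Section 5 discusses defences. All theorems are proved in the Appendix.

## 2 Stealth attacks

### 2.1 General framework

We use the model of [2]. An AI system is a composition $F\circ\Phi$ of a feature map $\Phi:\mathcal U\to\mathbb R^n$ and a decision map $F:\mathbb R^n\to\mathbb R$, where $\mathcal U\subset\mathbb R^m$ and $n\ge2$. The Owner holds a validation set $\mathcal V\subset\mathcal U$ with at most $M$ elements. This set is arbitrary, and may be chosen with knowledge of the attack algorithm, but not of its random choices. The Attacker can edit $F$ and cannot see $\mathcal V$.

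We write $\mathbb B$ for the closed unit ball of $\mathbb R^n$, $\mathbb S$ for its boundary, and $\sigma$ for the uniform probability measure on $\mathbb S$.

### 2.2 Formal definition of stealth attacks

Let $\mathcal T\subset\mathcal U$ be the set of inputs that the Attacker can use as triggers. It may be all of $\mathcal U$, a neighbourhood of a target, or a finite list. A *single-neuron attack* is a randomised procedure that returns a trigger $u'\in\mathcal T$ and replaces $F$ by $F+\mathfrak A$, where
$$
\mathfrak A(\cdot)=D\,g(\langle\cdot,w\rangle-b)
$$
and $g$ is monotone.

**Problem 1 ($\varepsilon$-$\Delta$ stealth attack [2]).** Given $\Delta>\varepsilon\ge0$, find $u'$ and $\mathfrak A$ with $|\mathfrak A(\Phi(u'))|\ge\Delta$ and $|\mathfrak A(\Phi(u))|\le\varepsilon$ for all $u\in\mathcal V$.

Our algorithms use a ReLU or, if $\varepsilon>0$, a sigmoid. Our impossibility results cover every monotone $g$ and weights of any size.

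### 2.3 Related work

*Stealth attacks.* The first guarantee, $1-M2^{-n}$, is due to Tyukin, Higham and Gorban [1]. Bound (1) and its targeted version are from [2], as is the way we turn a separating hyperplane into a neuron. Sutton et al. [3] treat language models with normalised features. They bound the false activation probability for a given random trigger through a pairwise separability statistic of its distribution. In these attacks the weight vector points along the trigger's feature vector. In ours it is the normal of a random supporting hyperplane, and we also prove converses against all single-neuron attacks.

*Other backdoors.* Zeng et al. [4] reprogram dormant neurons in language models. Their guarantee on benign inputs assumes linear separability from the triggers, which is the kind of event whose probability we bound. The backdoors of [5, 6] resist inspection of the weights, a requirement we do not address.

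*Geometry.* Counting vertices of a polytope by the areas of spherical caps is classical [7]. Total curvature in hyperbolic space is monotone under inclusion by a theorem of Borbély [8]; see also [9]. We give a short proof in the form we need, but the fact is not new. Bertrand and Castillon [10] study curvature measures of nonsmooth hyperbolic bodies through polarity. Benjamini and Eldan [11] bound the volume of a hyperbolic polytope by a multiple of its number of vertices. The Owner's distribution in Theorem 4 is Shtarkov's normalised maximum likelihood [12], applied to Poisson kernels.

## 3 New stealth attack algorithms

As in [2], the Attacker knows a ball containing the latent validation data.

**Assumption 1 (Latent representations of $\mathcal V$).** The Attacker knows $c\in\mathbb R^n$ and $R>0$ such that $\phi(u):=(\Phi(u)-c)/R$ belongs to $\mathbb B$ for every $u\in\mathcal V$.

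The choices $c=0$ and $c=\Phi(u^*)$ give Assumptions 1 and 2 of [2].

Let $K$ be the closed convex hull of $\phi(\mathcal T)$. A trigger with $\phi(u')\notin\mathbb B$ can be separated from all of $\mathbb B$, and then success is certain. Whenever we use $K$, we therefore suppose that $K\subset\mathbb B$. We also exclude the trivial case in which $K$ is one point.

**Definition 1 (Total curvature).** Let $L$ be a nonempty compact convex subset of the open unit ball. Put $h_L(z)=\max_{x\in L}\langle z,x\rangle$. For almost every $z$ the maximiser is unique and equals $\nabla h_L(z)$. Define
$$
f_L(z)=(2\pi)^{-n/2}\sqrt{1-\|\nabla h_L(z)\|^2}\;\exp\Big(-\frac{\|z\|^2-h_L(z)^2}{2}\Big),
\qquad G(L)=\int_{\mathbb R^n}f_L .
$$
Since $K$ may touch $\mathbb S$, we let $G(K)$ be the supremum of $G(L)$ over compact convex subsets $L$ of the relative interior of $K$.

The two definitions agree when both apply (Appendix A.1, Part 1). Polar coordinates give
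$$
G(L)=\int_{\mathbb S}\frac{\sqrt{1-\|\nabla h_L(\theta)\|^2}}{(1-h_L(\theta)^2)^{n/2}}\,d\sigma(\theta). \tag{2}
$$
For a single point $x$, the function $f_{\{x\}}$ is the density of $\mathcal N(0,(I-xx^{\mathsf T})^{-1})$, so $G(\{x\})=1$. For a ball, $G(t\mathbb B)=(1-t^2)^{-(n-1)/2}$.

If the open ball is viewed as the Klein model of hyperbolic space, $G(L)$ is the total Gauss–Kronecker curvature of $\partial L$ divided by the area of $\mathbb S$. This explains the name; the proofs do not use it.

The next quantity measures the Owner's cost.

**Definition 2 (Guarding number).** $\tau(K)$ is the infimum of those $\tau$ for which some probability measure $\nu$ on $\mathbb S$ gives mass at least $1/\tau$ to every closed half-space meeting $K$.

**Remark 1 (Meaning of $\tau$).** By monotonicity of $g$, a neuron whose response at the trigger has modulus at least $\Delta$ has such a response on a closed half-space containing $\phi(u')$. The attack fails if this half-space meets $\phi(\mathcal V)$.

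Suppose that $\mathbb S\subset\phi(\mathcal U)$, which Assumption 1 allows. Averaging over $M$ independent points drawn from $\nu$ shows that every single-neuron attack with triggers in $\mathcal T$ has worst-case success probability at most $e^{-M/\tau(K)}$.

### 3.1 Target-agnostic stealth attacks

> **Algorithm 1** (Single-neuron curvature attack)
>
> *Input:* a nonempty compact convex subset $L$ of the relative interior of $K$, and $\Delta,\varepsilon,g,c,R$.
>
> 1. Draw $z$ from the density $f_L/G(L)$ and set $h=h_L(z)$.
> 2. Find $u'\in\mathcal T$ with $\mu:=\langle z,\phi(u')\rangle-h>0$.
> 3. Choose $\kappa,D>0$ with $Dg(-\kappa\mu/2)\le\varepsilon$ and $Dg(\kappa\mu/2)\ge\Delta$, and set
> $$\mathfrak A(\cdot)=D\,g\Big(\kappa\big(\langle z,\cdot-c\rangle/R-h-\mu/2\big)\Big).$$
>
> *Output:* the trigger $u'$ and the neuron $\mathfrak A$.

A natural choice is $L=\bar x+\gamma(K-\bar x)$, with $\gamma\in(0,1)$ and $\bar x$ in the relative interior of $K$. By Step 3, the attack succeeds whenever
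$$
\langle z,\phi(u)\rangle\le h\quad\text{for all }u\in\mathcal V. \tag{3}
$$

**Theorem 1.** *Let Assumption 1 hold, with $\Phi$ and $\mathcal T$ otherwise arbitrary. Step 2 of Algorithm 1 has a solution almost surely, and the algorithm solves Problem 1 with probability at least*
$$
1-\frac{M}{2G(L)}. \tag{4}
$$
*In particular, every success probability below $1-M/(2G(K))$ can be guaranteed.*

*The bound is sharp. Suppose that $K$ is a polytope whose $N$ vertices lie in $\mathbb S\cap\phi(\mathcal T)$. Then $G(K)=N/2$, and for $M\le N$ every single-neuron attack succeeds with probability at most $1-M/(2G(K))$ on some validation set.*

**Remark 2 (Finite lists of triggers).** For a finite list, Algorithm 1 needs only forward evaluations of $\Phi$, so it applies to tokens and integer pixels. Shrink the distinct latent vectors towards their mean by the factor $\gamma$, obtaining $x_1,\dots,x_N$, and let $L$ be their convex hull. Draw $i$ uniformly and set
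$$
z=\zeta+\zeta_0\,x_i/\sqrt{1-\|x_i\|^2},\qquad (\zeta_0,\zeta)\sim\mathcal N(0,I_{n+1}). \tag{5}
$$
Accept if $x_i$ maximises $\langle z,\cdot\rangle$ over the list, and otherwise repeat.

The vector (5) has density $f_{\{x_i\}}$, which equals $f_L$ almost everywhere on the acceptance region. The accepted $z$ therefore has the required law, and the $i$th input solves Step 2. A round costs $O(Nn)$ operations and is accepted with probability $G(L)/N\ge1/N$. The acceptance rate also provides an estimate of (4).

We now return to the hypotheses of [2]. For $t>0$ define
$$
C_M(t)=\max_{v_1,\dots,v_M\in\mathbb B}\ \sigma\{\theta:\ \max_i\langle\theta,v_i\rangle>t\}\ \le\ Mc_n(t).
$$

**Theorem 2.** *Let Assumption 1 hold, let $\alpha\in[0,1)$, $\delta\in(0,1]$, $\gamma\in(0,1)$, and put $t=(1-\alpha)\delta$. Suppose that an oracle returns, for each $x\in\delta\mathbb S$, an input $u$ with $\|\phi(u)-x\|\le\alpha\delta$. With $L=\gamma t\mathbb B$ and one oracle call, Algorithm 1 succeeds with probability at least*
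$$
1-C_M(\gamma t)\ \ge\ 1-M\,c_n\big(\gamma(1-\alpha)\delta\big). \tag{6}
$$
*Conversely, there are a system and an oracle satisfying these hypotheses for which every single-neuron attack that takes its trigger from the oracle succeeds with probability at most $1-C_M(t)$ on some validation set. Moreover, $C_M(\gamma t)\to C_M(t)$ as $\gamma\to1$.*

**Remark 3 (Comparison with (1)).** The right-hand side of (6) equals (1) when $\alpha=0$ and is strictly larger when $\alpha>0$. For fixed parameters with $\alpha>0$, the ratio of the two failure bounds decays exponentially in $n$, by (11) below. The gain does not increase the worst-case size of the weights: the margin $\mu/\|z\|$ is at least $(1-\gamma)(1-\alpha)\delta$, which is also the margin guaranteed in [2].

### 3.2 Target-specific stealth attacks

Let $\mathcal T\subset\mathcal U$ be the closed ball of radius $r$ about a target $u^*$, and take $c=\Phi(u^*)$.

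**Assumption 2 (Local linear model).** The Attacker knows a matrix $J$ and $\eta\ge0$ such that $\|\phi(u^*+e)-Je\|\le\eta$ whenever $\|e\|\le r$.

If $\phi$ has a $\beta$-Lipschitz derivative, this holds for its Jacobian with $\eta=\beta r^2/2$. Inside a linear region of a ReLU network it holds with $\eta=0$.

Fix $\alpha\in[0,1)$ and $\gamma\in(0,1)$. Let $s_1\ge\dots\ge s_k$ be the positive singular values of $rJ$ that satisfy $\alpha s_i\ge\eta$, and let $e_1,\dots,e_k$ be their left singular vectors. Put
$$
a_i=\gamma(1-\alpha)s_i,\qquad A=\sum_{i=1}^ka_ie_ie_i^{\mathsf T}.
$$
We suppose that $k\ge1$ and $a_1<1$. If $a_1\ge1$, the trigger $u^*+rJ^{\mathsf T}e_1/\|J^{\mathsf T}e_1\|$ is mapped outside $\mathbb B$ and success is certain.

For an ellipsoid $L$, dropping the square-root factor from $f_L$ leaves a Gaussian density up to normalisation. This suggests the following variant.

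> **Algorithm 2** (Single-neuron one-step targeted attack)
>
> *Input:* $u^*,r,J,\eta,\alpha,\gamma$, and $\Delta,\varepsilon,g,R$.
>
> 1. Draw independent $\zeta_i\sim\mathcal N(0,1)$. Set $z=\sum_{i=1}^k(1-a_i^2)^{-1/2}\zeta_ie_i$ and $h=\|Az\|$.
> 2. Set $u'=u^*+rJ^{\mathsf T}z/\|J^{\mathsf T}z\|$ and $\mu=\langle z,\phi(u')\rangle-h$.
> 3. Define $\mathfrak A$ as in Step 3 of Algorithm 1.
>
> *Output:* the trigger $u'$ and the neuron $\mathfrak A$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and put*
$$
\Lambda=\Big(1+\big(\textstyle\sum_ia_i^2\big)^{1/2}\Big)\prod_{i=1}^k(1-a_i^2)^{-1/2}.
$$
*Algorithm 2 solves Problem 1 with probability at least*
$$
1-\frac{3M}{\sqrt{1-a_1^2}\;\Lambda}. \tag{7}
$$
*Furthermore,*
$$
\tfrac13\sqrt{1-a_1^2}\;\Lambda\ \le\ \tau(A\mathbb B)\ \le\ \sqrt{2\pi}\,\Lambda. \tag{8}
$$

**Remark 4 (Optimality).** Suppose that $\eta=\alpha=0$ and $s_1<1$. Then $K$ is the ellipsoid with semi-axes $s_i$, and the proof of (8) applies to it. As $\gamma\to1$, the failure probability per validation point in (7) is within a factor $8/\sqrt{1-s_1^2}$ of the best possible for any single-neuron attack with $\|u'-u^*\|\le r$. Every singular value contributes to $\Lambda$, whereas a sphere in the top $d$ singular directions has radius at most $s_d$.

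### 3.3 Validation sets that stop single-neuron attacks

The curvature also bounds the Owner's cost from above, for every shape of $K$.

**Theorem 4.** *Suppose that $K\subset\rho\mathbb B$ with $\rho<1$. Put $\ell=1+(n-1)\operatorname{artanh}\rho$, and define $\omega>0$ by $\cosh^{n-1}\omega=8nG(K)$. Then*
$$
2G(K)\ \le\ \tau(K)\ \le\ 2\ell\,e^{(n-1)\omega}\ \le\ 2^{n+3}\,n\,\ell\,G(K). \tag{9}
$$

**Remark 5 (A criterion for exponential vulnerability).** Let $n\to\infty$ with $\log\ell=o(n)$. This allows $1-\rho$ to be exponentially small.

- If $G(K)\ge e^{an}$ for some $a>0$, Theorem 1 defeats any $e^{a'n}$ validation points, $a'<a$, with probability tending to one.
- If $G(K)=e^{o(n)}$, then $\omega\to0$ and $\tau(K)=e^{o(n)}$. In the setting of Remark 1, $e^{o(n)}$ validation points then detect any given single-neuron attack with probability tending to one.

In fixed dimension, (9) determines $\tau(K)$ up to a factor $O\big(\log\frac{2}{1-\rho}\big)$.

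## 4 Examples

The examples below are calculations. We have not run experiments on trained networks.

### 4.1 Inaccurate triggers

Table 1 uses the parameters of [2, Table 1], from which the values of (1) are taken.

| $\alpha$ | 0.20 | 0.15 | 0.10 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| Bound (1) | −703.2 | −161.9 | −17.0 | 0.105 | 0.956 |
| Right-hand side of (6) | 0.25 | 0.68 | 0.87 | 0.95 | 0.98 |

*Table 1: Success bounds for $n=200$, $\gamma=0.9$, $\delta=1/3$, $M=2500$. The last row uses a normal approximation to $c_n$ and is rounded.*

Theorem 3 of [2] gives a further bound when the validation data are random with bounded density. Neither row of Table 1 makes that assumption.

### 4.2 Nonnegative features

Let $\phi(\mathcal T)=\delta\mathbb B\cap[0,\infty)^n$ with $\delta<1$. These triggers reach no sphere about the origin with $\alpha<1$, so (1) does not apply. Here $h_K(z)=\delta\|z_+\|$, where $z_+$ is the coordinatewise positive part. Integrating one coordinate at a time gives
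$$
G(K)\ge\sqrt{1-\delta^2}\,\Big(\frac{1+(1-\delta^2)^{-1/2}}2\Big)^n .
$$
For $n=200$, $\delta=1/2$ and $M=2500$, Theorem 1 guarantees success with probability above $0.999$.

### 4.3 Targets far from the centre

Let $K$ be an $(n-1)$-dimensional disc of radius $\delta$, centred at $y\ne0$ and orthogonal to $y$, with $\|y\|^2+\delta^2<1$. Then $h_K(z)=\langle z,y\rangle+\delta\|z_\perp\|$, where $z_\perp$ is the component of $z$ orthogonal to $y$. Integrating first along $y$ gives
$$
G(K)=\Big(1-\frac{\delta^2}{1-\|y\|^2}\Big)^{-(n-2)/2}.
$$
The effective radius is thus $\delta/\sqrt{1-\|y\|^2}$. Recentring the latent ball at $y$, as in [2], gives only $\delta/(1+\|y\|)$.

## 5 Conclusions

Single-neuron stealth attacks do not depend on a reachable sphere. One functional of the trigger set bounds both the Attacker's chance of success and the Owner's cost. This has three consequences for defence.

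*Measuring exposure.* The acceptance rate in Remark 2 estimates a lower bound on $G(K)$ from forward evaluations. A validation set much smaller than this number gives little protection.

*Limits of obstructing inversion.* Making the feature map hard to invert accurately is not sufficient. By Theorem 2, any fixed relative error below one leaves an exponentially small failure probability per validation point.

*Controlling the Jacobian.* Near a target, exposure grows with $\prod_i(1-a_i^2)^{-1/2}$. Many moderate singular values can be dangerous even when the largest is controlled.

Some questions remain open. For general $K$, the two sides of (9) can differ by a factor exponential in $n$. We have efficient procedures for balls, ellipsoids and finite lists, but claim none for general $L$, where the weights may also be large if the margin is small. Finally, the converses treat the worst case allowed by Assumption 1. An Owner who cannot realise the required latent vectors may be worse off.

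## References

[1] I. Y. Tyukin, D. J. Higham, A. N. Gorban. On adversarial examples and stealth attacks in artificial intelligence systems. arXiv:2004.04479, 2020.

[2] I. Y. Tyukin, D. J. Higham, A. Bastounis, E. Woldegeorgis, A. N. Gorban. The feasibility and inevitability of stealth attacks. arXiv:2106.13997, 2021.

[3] O. J. Sutton, Q. Zhou, W. Wang, D. J. Higham, A. N. Gorban, A. Bastounis, I. Y. Tyukin. Stealth edits to large language models. arXiv:2406.12670, 2024.

[4] Y. Zeng, G. Severi, B. Bullwinkel, E. Horvitz, D. Papailiopoulos. Lazare, veni foras: Reprogramming dormant neurons to backdoor AI agents. arXiv:2611.15118, 2026.

[5] S. Goldwasser, M. P. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.

[6] A. Bogdanov, A. Rosen, N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.

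[7] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.

[8] A. Borbély. On the total curvature of convex hypersurfaces in hyperbolic spaces. *Proc. Amer. Math. Soc.* 130 (2002), 849–854.

[9] M. Ghomi, J. Spruck. Total mean curvatures of Riemannian hypersurfaces. arXiv:2204.07624, 2022.

[10] J. Bertrand, P. Castillon. Prescribing the Gauss curvature of convex bodies in hyperbolic space. arXiv:1903.06502, 2019.

[11] I. Benjamini, R. Eldan. Convex hulls in the hyperbolic space. arXiv:1105.6017, 2011.

[12] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems Inform. Transmission* 23 (1987), 175–186.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

## A Appendix. Proofs of theorems

### A.1 Proof of Theorem 1

Part 1 shows that $G$ is monotone. Part 2 uses this to bound the mass of the directions spoiled by one validation point. Part 3 deduces (4), and Part 4 proves sharpness.

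*Part 1. Continuity and monotonicity of $G$.* Fix $\rho<1$ and consider nonempty compact convex subsets of $\rho\mathbb B$. If finite convex functions converge pointwise, their gradients converge at every point where they and their limit are differentiable [13, Theorem 24.5]. Also $f_L(z)\le e^{-(1-\rho^2)\|z\|^2/2}$. By dominated convergence, $G$ is continuous under pointwise convergence of support functions.

We claim that $L_0\subset L_1$ implies $G(L_0)\le G(L_1)$. Average both support functions over rotations, using the same smooth probability density on $SO(n)$ concentrated near the identity. The averages are support functions of nested subsets of $\rho\mathbb B$, are smooth away from $0$, and approximate the originals. By continuity, we may assume that $h_{L_0}$ and $h_{L_1}$ are smooth away from $0$.

For $s\in[0,1]$ put
$$
k=h_{L_1}-h_{L_0}\ge0,\qquad h=h_{L_0}+sk,\qquad q=\sqrt{1-\|\nabla h\|^2},\qquad E=e^{-(\|z\|^2-h^2)/2}.
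$$
The function $h$ is the support function of $(1-s)L_0+sL_1$, so $q\ge\sqrt{1-\rho^2}$. Euler's identity $\langle z,\nabla h\rangle=h$ gives $\langle\nabla h,\nabla E\rangle=-hq^2E$. Hence
$$
\frac{\partial}{\partial s}(qE)=\Big(hkq-\frac{\langle\nabla h,\nabla k\rangle}{q}\Big)E
=kE\operatorname{div}\Big(\frac{\nabla h}q\Big)-\operatorname{div}\Big(kE\,\frac{\nabla h}q\Big).
$$
The field $kE\nabla h/q$ is $O(\|z\|)$ at the origin and has Gaussian decay, so the last term integrates to zero. Since $h$ is convex,
$$
\operatorname{div}\Big(\frac{\nabla h}q\Big)=\frac{\operatorname{tr}\nabla^2h}{q}+\frac{\langle\nabla^2h\,\nabla h,\nabla h\rangle}{q^3}\ge0 .
$$
Thus $\int qE$ is nondecreasing in $s$, which proves the claim.

It follows that $G(L)\ge1$. Applying continuity and monotonicity to $\bar x+\gamma(K-\bar x)$ as $\gamma\to1$ shows that the two parts of Definition 1 agree.

*Part 2. The effect of one validation point.* For $v\in\mathbb B$ let $W_v=\{z:\langle z,v\rangle>h_L(z)\}$. We claim that
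$$
\int_{W_v}f_L\le\frac12. \tag{10}
$$
First let $\|v\|<1$, and put $L'=\operatorname{conv}(L\cup\{v\})$, so that $h_{L'}=\max\{h_L,\langle\cdot,v\rangle\}$. On the open set $W_v$ we have $f_{L'}=f_{\{v\}}$. Outside $W_v$, the nonnegative function $h_{L'}-h_L$ vanishes, and so does its gradient wherever it exists. Hence $f_{L'}=f_L$ almost everywhere outside $W_v$. By Part 1,
$$
0\le G(L')-G(L)=\int_{W_v}f_{\{v\}}-\int_{W_v}f_L .
$$
For any $x_0\in L$, the set $W_v$ lies in $\{z:\langle z,v-x_0\rangle>0\}$. Since $f_{\{v\}}$ is a centred Gaussian density, $\int_{W_v}f_{\{v\}}\le1/2$. This proves (10), and also shows that $G(L')\le G(L)+1/2$.

If $\|v\|=1$, each $z\in W_v$ belongs to $W_{sv}$ for all $s<1$ close to $1$. Fatou's lemma gives (10).

*Part 3. The success probability.* Almost every linear functional $\langle z,\cdot\rangle$ is nonconstant on $K$, and such a functional has no maximiser in the relative interior of $K$. Therefore
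$$
h_L(z)<h_K(z)=\sup_{u\in\mathcal T}\langle z,\phi(u)\rangle
$$
almost surely, and Step 2 has a solution. By (10), each element of $\mathcal V$ violates (3) with probability at most $1/(2G(L))$. The union bound gives (4).

*Part 4. Sharpness.* Let $y_1,\dots,y_N$ be the vertices of $K$. Let $\mathcal V$ consist of preimages of a uniformly random set of $M$ vertices. Every closed half-space meeting $K$ contains a vertex. By the first paragraph of Remark 1, every attack fails with probability at least $M/N$ on average, and hence for some fixed $\mathcal V$. Taking $M=1$ and comparing with (4) gives $G(K)\le N/2$.

For the reverse inequality, let $\bar y$ be the mean of the vertices, and let $L$ have vertices $x_i=\bar y+\gamma(y_i-\bar y)$. Let $z_i$ be the vector (5). Splitting the integral of $f_L$ according to the maximising vertex gives
$$
G(L)=\sum_{i=1}^NP\big(\langle z_i,y_i-y_j\rangle>0\text{ for all }j\ne i\big).
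$$
As $\gamma\to1$, we have $\|x_i\|\to1$ and $\langle x_i,y_i-y_j\rangle\to1-\langle y_i,y_j\rangle>0$. Each probability therefore tends to $P(\zeta_0>0)=1/2$, and $G(K)\ge N/2$. $\square$

### A.2 Proof of Theorem 2

For $L=\gamma t\mathbb B$ the density $f_L$ is radial, so $\theta=z/\|z\|$ is uniform on $\mathbb S$. Let $u'$ be the oracle's answer at $\delta\theta$. Then
$$
\langle\theta,\phi(u')\rangle\ge\delta-\alpha\delta=t,
$$
so $u'$ solves Step 2 with $\mu\ge(1-\gamma)t\|z\|$. Condition (3) says that $\langle\theta,\phi(u)\rangle\le\gamma t$ for all $u\in\mathcal V$. It fails with probability at most $C_M(\gamma t)$, which proves (6).

For the converse, let $\phi$ be the identity on $\mathcal U=\mathbb B$, and let the oracle return $(1-\alpha)x$. Every trigger has norm $t$. The half-space of Remark 1 therefore contains $\{x:\langle\theta,x\rangle>t\}$, where $\theta$ is its inward unit normal. Take a configuration attaining $C_M(t)$, rotate it by a uniformly random orthogonal matrix, and use it as $\mathcal V$. For each $\theta$, it meets this half-space with probability at least $C_M(t)$. By Fubini's theorem, some fixed rotation makes the attack fail with at least that probability.

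Finally, for any positive threshold the maximum defining $C_M$ is attained at unit vectors. Hence
$$
0\le C_M(\gamma t)-C_M(t)\le M\big(c_n(\gamma t)-c_n(t)\big),
$$
and the right-hand side tends to zero as $\gamma\to1$. $\square$

### A.3 Proof of Theorem 3

One probability estimate serves both the Attacker and the Owner. Identify the span of $e_1,\dots,e_k$ with $\mathbb R^k$, and put $\Pi=\prod_i(1-a_i^2)^{1/2}$ and $S=(\sum_ia_i^2)^{1/2}$, so that $\Lambda=(1+S)/\Pi$. For $z$ as in Algorithm 2, let
$$
p(v)=P\big(\langle z,v\rangle\ge\|Az\|\big).
$$

*Part 1. A two-sided estimate.* We claim that every unit vector $v\in\mathbb R^k$ satisfies
$$
\frac1{\sqrt{2\pi}\,\Lambda}\le p(v)\le\frac{3}{\sqrt{1-a_1^2}\;\Lambda}.
$$
The density of $z$ is $\Pi(2\pi)^{-k/2}e^{-(\|z\|^2-\|Az\|^2)/2}$. Write $z=tv+y$ with $y\perp v$, and put
$$
X=\|Ay\|,\qquad b=\langle Av,Ay\rangle,\qquad \beta=\sqrt{1-\|Av\|^2}\in\big[\sqrt{1-a_1^2},\,1\big].
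$$
The quadratic
$$
Q(t)=t^2-\|A(tv+y)\|^2=\beta^2t^2-2bt-X^2
$$
has one nonpositive root and one nonnegative root $t_0$. The event defining $p(v)$ is therefore $\{t\ge t_0\}$, and
$$
p(v)=\frac{\Pi}{\sqrt{2\pi}}\;\mathbb E\int_0^\infty e^{-Q(t_0+s)/2}\,ds,
$$
where the expectation is over a *standard* Gaussian vector $y$ in $v^\perp$.

We have $Q(t_0+s)=\beta^2s^2+2s\sqrt{b^2+\beta^2X^2}$. Since $b^2\le(1-\beta^2)X^2$, the square root lies between $\beta X$ and $X$. The inner integral thus lies between $\mathfrak m(X)$ and $\mathfrak m(X)/\beta$, where $\mathfrak m(x)=\int_0^\infty e^{-sx-s^2/2}ds$ is Mills' ratio. The classical bounds
$$
\frac2{x+\sqrt{x^2+4}}\le\mathfrak m(x)\le\frac2{x+\sqrt{x^2+2}}\qquad(x\ge0)
$$
imply $1/(1+x)\le\mathfrak m(x)\le2/(1+x)$.

Let $\bar X=\mathbb EX$. Since $\bar X\le S$, Jensen's inequality gives $\mathbb E\,\mathfrak m(X)\ge1/(1+S)$, which is the lower bound.

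For the upper bound, $X$ is a $1$-Lipschitz function of $y$, so $\operatorname{Var}X\le1$ by the Gaussian Poincaré inequality. Also $\mathbb EX^2=S^2-\|Av\|^2\ge S^2-1$. Hence $S^2\le\bar X^2+2$, and $1+S\le(1+\sqrt2)(1+\bar X)$. Moreover,
$$
\mathbb E\,\frac{1+\bar X}{1+X}\le1+\mathbb E(\bar X-X)_+=1+\tfrac12\,\mathbb E|X-\bar X|\le\tfrac32 .
$$
Thus $\mathbb E\,\mathfrak m(X)\le3(1+\sqrt2)/(1+S)$. The claim follows because $1+\sqrt2<\sqrt{2\pi}$.

The upper bound extends to all $v\in\mathbb B$. Indeed, projecting $v$ onto $\mathbb R^k$ does not change $p(v)$, rescaling a nonzero projection to unit length cannot decrease it, and $p(0)=0$.

*Part 2. The Attacker.* For $z\in\mathbb R^k$ we have $\eta\|z\|\le\alpha s_k\|z\|\le\alpha r\|J^{\mathsf T}z\|$. By Assumption 2,
$$
\langle z,\phi(u')\rangle\ge r\|J^{\mathsf T}z\|-\eta\|z\|\ge(1-\alpha)r\|J^{\mathsf T}z\|=\|Az\|/\gamma .
$$
So $\mu>0$ almost surely. Condition (3), Part 1 and the union bound give (7).

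The random half-space $\{x:\langle z,x\rangle\ge\|Az\|\}$ meets $A\mathbb B$. Its expected mass under any probability measure on $\mathbb S$ is at most $\sup_{v\in\mathbb B}p(v)$. This gives the left inequality in (8).

*Part 3. The Owner.* Let $\nu$ be the law of $Az/\|Az\|$. A closed half-space meeting $A\mathbb B$ contains $H=\{x:\langle\theta,x\rangle\ge\|A\theta\|\}$ for some $\theta\in\mathbb S$. If $A\theta=0$, then $\nu(H)=1$. Otherwise, since $A$ is symmetric,
$$
\nu(H)=P\big(\langle A\theta,z\rangle\ge\|A\theta\|\,\|Az\|\big)=p\Big(\frac{A\theta}{\|A\theta\|}\Big)\ge\frac1{\sqrt{2\pi}\,\Lambda}.
$$
This gives the right inequality in (8). $\square$

### A.4 Proof of Theorem 4

We use two standard facts about spherical caps. First, for $0<\psi\le\pi/2$,
$$
\frac{\sin^{n-1}\psi}{\sqrt{2\pi n}}\le c_n(\cos\psi)\le\frac{\sin^{n-1}\psi}2. \tag{11}
$$
To see this, note that
$$
\frac{c_n(\cos\psi)}{\sin^{n-1}\psi}=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\int_0^1\frac{y^{n-2}\,dy}{\sqrt{1-y^2\sin^2\psi}}
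$$
increases from $\Gamma(n/2)/\big(2\sqrt\pi\,\Gamma((n+1)/2)\big)\ge(2\pi n)^{-1/2}$ to $1/2$.

Second, we use Lévy's isoperimetric inequality [7]. If a closed subset of $\mathbb S$ has measure at least $c_n(\cos\psi)$, and $\psi\le\psi'\le\pi$, then its closed neighbourhood of angular radius $\psi'-\psi$ has measure at least $c_n(\cos\psi')$.

*Part 1. The outer inequalities in (9).* Draw $z$ as in Algorithm 1. The half-space $\{x:\langle z,x\rangle\ge h_K(z)\}$ meets $K$, and $h_K(z)>h_L(z)$ almost surely. By (10), its expected mass under any probability measure on $\mathbb S$ is at most $1/(2G(L))$. Taking the supremum over $L$ gives $\tau(K)\ge2G(K)$. The last inequality in (9) follows from $e^\omega\le2\cosh\omega$.

*Part 2. The Owner's distribution.* Let $K'=\operatorname{conv}(K\cup\{0\})$. By Parts 1 and 2 of Appendix A.1,
$$
G(K')\le G(K)+\tfrac12\le\tfrac32G(K). \tag{12}
$$
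For $\|x\|<1$ and $\xi\in\mathbb S$, put
$$
p(x,\xi)=\frac{\sqrt{1-\|x\|^2}}{1-\langle x,\xi\rangle}.
$$
The Poisson kernel $p(x,\cdot)^{n-1}$ is a probability density with respect to $\sigma$, and it gives mass at least $1/2$ to every closed half-space containing $x$. Indeed, for $x=(a,0,\dots,0)$ it is the density of the image of $\sigma$ under
$$
(y_1,y')\mapsto\frac{(y_1+a,\ \sqrt{1-a^2}\,y')}{1+ay_1},
$$
a projective automorphism of $\mathbb B$ that sends hyperplanes through $0$ to hyperplanes through $x$.

Let $p^*(\xi)=\max_{x\in K'}p(x,\xi)$ and $Z=\int(p^*)^{n-1}d\sigma$. The probability measure with density $(p^*)^{n-1}/Z$ shows that $\tau(K)\le2Z$.

Put $E_\lambda=\{\xi:p^*(\xi)\ge\lambda\}$. We will prove that
$$
\lambda^{n-1}\sigma(E_\lambda)\le e^{(n-1)\omega}\quad\text{for all }\lambda>1. \tag{13}
$$
Since $1\le p^*\le e^{\operatorname{artanh}\rho}$, this gives
$$
Z=1+\int_1^{e^{\operatorname{artanh}\rho}}(n-1)\lambda^{n-2}\sigma(E_\lambda)\,d\lambda\le\ell\,e^{(n-1)\omega},
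$$
and the theorem follows.

Suppose that (13) fails for some $\lambda$. Choose $\psi\in(0,\pi/2]$ with $c_n(\cos\psi)=\min\{\sigma(E_\lambda),1/2\}$, and put $s=\log(\lambda\sin\psi)$. By (11), $\sigma(E_\lambda)\le2c_n(\cos\psi)\le\sin^{n-1}\psi$, so $s>\omega$. Define $d$ and $\psi'\in[\psi,\pi/2]$ by
$$
d=\sqrt{\sinh^2s+\sin^2\psi},\qquad(\cos\psi',\sin\psi')=\frac{(\sinh s\cos\psi,\ \cosh s\sin\psi)}d,
$$
and let
$$
L=\{x\in K':\ 1-\|x\|^2\ge\lambda^{-2}\}.
$$
This set is compact, convex and contains $0$. We will show that $G(L)$ is too large for (12) to hold.

*Part 3. A lower bound on $h_L$ near $E_\lambda$.* Fix $\xi\in E_\lambda$. Move along the segment from $0$ to a maximiser of $p(\cdot,\xi)$ in $K'$, and let $x$ be the first point with $p(x,\xi)=\lambda$. The derivative of $\log p(tx,\xi)$ at $t=1$ is nonnegative, that is,
$$
\frac{\langle x,\xi\rangle}{1-\langle x,\xi\rangle}\ge\frac{\|x\|^2}{1-\|x\|^2}.
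$$
Hence $\langle x,\xi\rangle\ge\|x\|^2$, so $\lambda\ge(1-\|x\|^2)^{-1/2}$ and $x\in L$.

Let $\theta\in\mathbb S$ make angle exactly $\psi'-\psi$ with $\xi$. Choose coordinates in which $\xi=(\cos\psi,\sin\psi,0,\dots)$ and $\theta=(\cos\psi',\sin\psi',0,\dots)$, and put $\bar\xi=(\cos\psi,-\sin\psi,0,\dots)$. Then
$$
\begin{aligned}
(1-\langle x,\xi\rangle)(1-\langle x,\bar\xi\rangle)&=(x_1-\cos\psi)^2+(1-x_1^2-x_2^2)\sin^2\psi\\
&\ge(1-\|x\|^2)\sin^2\psi=e^{2s}(1-\langle x,\xi\rangle)^2 .
\end{aligned}
$$
Thus $e^{-s}(1-\langle x,\bar\xi\rangle)\ge e^{s}(1-\langle x,\xi\rangle)$. Since $e^s\xi-e^{-s}\bar\xi=2d\,\theta$, this says that
$$
\langle x,\theta\rangle\ge\frac{\sinh s}d>0.
$$
The same bound holds when the angle between $\theta$ and $\xi$ is smaller than $\psi'-\psi$. Such a $\theta$ is a nonnegative combination of two unit vectors at angle exactly $\psi'-\psi<\pi/2$ from $\xi$, and the coefficients sum to at least one by the triangle inequality.

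We conclude that $h_L\ge\sinh s/d$, and hence $1-h_L^2\le\sin^2\psi/d^2$, on the neighbourhood of $E_\lambda$ of angular radius $\psi'-\psi$.

*Part 4. The contradiction.* By Lévy's inequality and (11), this neighbourhood has measure at least $\sin^{n-1}\psi'/\sqrt{2\pi n}$. The numerator in (2) is at least $1/\lambda$ by the definition of $L$. Therefore
$$
G(L)\ge\frac1\lambda\Big(\frac d{\sin\psi}\Big)^n\frac1{\sqrt{2\pi n}}\Big(\frac{\cosh s\,\sin\psi}d\Big)^{n-1}
=\frac{d\,e^{-s}\cosh^{n-1}s}{\sqrt{2\pi n}}.
$$
Since $e^{(n-1)\omega^2/2}\ge\cosh^{n-1}\omega=8nG(K)\ge16$, we have $s>\omega\ge2/\sqrt n$. Consequently, for $n\ge2$,
$$
d\,e^{-s}\ge\frac{1-e^{-2s}}2\ge\frac s{1+2s}\ge\frac2{\sqrt n+4}\ge\frac1{2\sqrt n}.
$$
Using $\cosh^{n-1}s>8nG(K)$ and the monotonicity of $G$, we obtain
$$
G(K')\ge G(L)\ge\frac4{\sqrt{2\pi}}\,G(K)>\frac32\,G(K).
$$
This contradicts (12). Hence (13) holds and the proof is complete. $\square$
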